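# A short proof of the optimal decay $t^{-2b/3}$ for the FISTA inclusion with $F(x)=|x|$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $F(x)=|x|$ and $0<b\le 3$, the solutions of the differential inclusion associated to FISTA that start away from the minimizer are known to be $O(t^{-2b/3})$ and not $o(t^{-2b/3})$. We deduce both facts from the boundedness of a single quotient, $x\dot x$ divided by the mechanical energy. The proof applies to every $b>0$ and to all initial data other than $(0,0)$.

## 1 Setting

Let $b>0$, $t_0>0$ and $F(x)=|x|$ on $\mathbb R$. This note concerns the inclusion

$$\ddot x(t)+\frac bt\,\dot x(t)+\partial F(x(t))\ni 0,\qquad t\ge t_0. \tag{1}$$

Since the work of Su, Boyd and Candès [10], such systems have served as continuous models of Nesterov's method [9] and of FISTA [6]. For a differentiable convex function with a minimizer and $0<b\le3$, the values converge at the rate $O(t^{-2b/3})$ [3, 4]. The note [1] shows that, for $0<b\le 3$ and $x(t_0)\ne0$, the solutions of (1) decay at this rate and no faster (see also [2]). We give a simpler proof of that result, which also removes the restriction $b\le 3$.

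**Proposition 1.** *Let $b>0$, and let $x$ be any solution of (1) with $(x(t_0),\dot x(t_0))\neq(0,0)$.*

1. *There is $K_1>0$ such that, for all $t\ge t_0$,*
$$|x(t)|\le \frac{K_1}{t^{2b/3}}. \tag{2}$$

2. *There is $K_2>0$ such that, for every $T>0$, some $t>T$ satisfies*
$$|x(t)|\ge \frac{K_2}{t^{2b/3}}. \tag{3}$$

The proof in [1] has three stages. It first extracts a non-increasing function from a two-parameter family of Lyapunov energies, which uses $b\le3$ and gives (2). It then inserts (2) in a second differential inequality to show that this function has a positive limit. Finally, it obtains (3) by a case analysis on the zeros and signs of $x$ and $\dot x$. The same family of energies is used in [5] for $F(x)=|x|^\gamma$ with $\gamma>1$.

We work instead with the mechanical energy $W=|x|+\frac12\dot x^2$ and the bounded quotient $q=x\dot x/W$. One formula for $q'$ is used twice. It shows, by direct integration, that $t^{2b/3}W$ has a finite positive limit. It also shows that $|x|$ cannot stay below $W/2$, since $q$ would then be unbounded. This last observation replaces the whole case analysis.

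Several ingredients come from earlier work. Averaging over oscillations is the classical way to predict the decay exponent for a homogeneous potential, see Turner [11], and adding a small corrector is the usual way to justify such averaging. For smooth potentials, Cabot, Engler and Gadat combine the derivatives of the energy and of $x\dot x$ [7, Proposition 3.1], and our proof that $W>0$ is theirs [7, Proposition 3.5].

The closest argument we know is that of Morteza [8, Section 4], for a different potential on $\mathbb R^2$. He bounds a transverse energy $e$ from below by using $|y\dot y|\le Ce$, comparing $e$ with $e+\lambda y\dot y/t$ for large $t$, and applying a Gronwall argument to the latter. Lemma 2 below can be seen as a logarithmic form of that argument, in which no comparison of two energies is needed. What this note adds is the use of $q$ itself as the auxiliary function, so that one computation gives both the energy estimate and the passage from the energy to $|x|$.

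Section 2 contains the formula for $q'$ and the energy estimate. Proposition 1 is deduced in Section 3. No result from the references is used in the proofs.

## 2 Preliminaries

Let $I=[t_0,+\infty)$. A *solution* of (1) is a function $x\in C^1(I)$ such that $\dot x$ is locally absolutely continuous and

$$z(t):=-\ddot x(t)-\frac bt\,\dot x(t)\in\partial F(x(t))\quad\text{for almost every }t.$$

This class contains the $W^{2,\infty}$ solutions considered in [1]. All functions differentiated below are locally absolutely continuous, and relations involving their derivatives hold almost everywhere.

The condition $z\in\partial F(x)$ means that $|z|\le1$ and $zx=|x|$. Thus, for almost every $t$, the locally Lipschitz function $s\mapsto |x(s)|-z(t)x(s)$ is non-negative, vanishes at $s=t$, and is differentiable there. Its derivative at $t$ is then zero, that is, $|x|'=z\dot x$.

**Notations.** We fix a solution as in Proposition 1 and set

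$$\lambda:=\frac{2b}{3},\qquad W:=|x|+\frac12\dot x^2,\qquad M:=\sqrt{2W(t_0)}>0 .$$

From $|x|'=z\dot x$ and $zx=|x|$ we get

$$W'=-\frac bt\,\dot x^2,\qquad (x\dot x)'=\dot x^2-|x|-\frac bt\,x\dot x. \tag{4}$$

In particular,

$$-\frac{2b}{t}\,W\le W'\le 0. \tag{5}$$

So $t^{2b}W$ is non-decreasing and $W$ is non-increasing, which gives $0<W\le W(t_0)$ on $I$. We may therefore define

$$q:=\frac{x\dot x}{W},\qquad g:=\frac{\dot x^2-|x|}{W}=2-\frac{3|x|}{W}. \tag{6}$$

**Lemma 1.** *We have $|q|\le M$ on $I$ and, almost everywhere,*

$$|q'-g|\le \frac{bM}{t}. \tag{7}$$

*Proof.* Since $|x|\le W$, we have $|q|\le|\dot x|\le\sqrt{2W}\le M$. By (4) and the quotient rule,

$$q'=g-\Big(\frac bt+\frac{W'}{W}\Big)q .$$

By (5), the factor in parentheses lies in $[-b/t,\,b/t]$. $\square$

**Lemma 2.** *The function $t^{\lambda}W(t)$ has a finite positive limit as $t\to+\infty$.*

*Proof.* By (4), and because $b=\frac32\lambda$,

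$$\big(\log (t^\lambda W)\big)'=\frac{\lambda W-b\dot x^2}{tW}=\frac{\lambda\,(|x|-\dot x^2)}{tW}=-\frac\lambda t\,g .$$

Hence

$$\Big(\log (t^\lambda W)+\frac{\lambda q}{t}\Big)'=\frac\lambda t\,(q'-g)-\frac{\lambda q}{t^2}. \tag{8}$$

By Lemma 1, the right-hand side is at most $\lambda(b+1)M/t^2$ in absolute value, so it is integrable on $I$. As $q/t\to0$, it follows that $\log(t^\lambda W)$ converges to a real number. $\square$

## 3 Proof of Proposition 1

The function $t^\lambda W$ is continuous and positive on $I$. By Lemma 2, there are thus constants $K_1,K_2>0$ such that

$$2K_2\le t^\lambda W(t)\le K_1\qquad\text{for all }t\in I. \tag{9}$$

Since $|x|\le W$, this proves (2).

For (3), we may assume that $T\ge t_0$. Suppose that $|x|<W/2$ on $(T,+\infty)$. Then $g>1/2$ there by (6), and (7) gives

$$q'(t)\ge\frac12-\frac{bM}{t}\qquad\text{for almost every }t>T.$$

So $q(t)\to+\infty$, which contradicts $|q|\le M$. Therefore some $t>T$ satisfies

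$$|x(t)|\ge \frac{W(t)}2\ge \frac{K_2}{t^{2b/3}},$$

where the last inequality comes from (9). $\square$

**Remark.** The proof does not use the fact that $x$ is scalar. Let $F$ be any norm on $\mathbb R^n$, and choose $C$ such that the Euclidean norm satisfies $\|\cdot\|\le CF$. Every $z\in\partial F(x)$ satisfies $\langle z,\cdot\rangle\le F$ and $\langle z,x\rangle=F(x)$. Replacing $|x|$, $\dot x^2$, $x\dot x$ and $M$ by $F(x)$, $\|\dot x\|^2$, $\langle x,\dot x\rangle$ and $C\sqrt{2W(t_0)}$, the same argument proves Proposition 1 with $F(x(t))$ in place of $|x(t)|$.

## References

Statement numbers for [7] refer to the arXiv version.

[1] *The optimal decay for the solution of the Monotone Inclusion associated to FISTA for $b\le3$ is $2b/3$*. Preprint hal-01565933.

[2] V. Apidopoulos, J.-F. Aujol and Ch. Dossal. The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$. *SIAM J. Optim.* 28 (2018).

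[3] H. Attouch, Z. Chbani and H. Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. *ESAIM Control Optim. Calc. Var.* 25 (2019), article 2.

[4] J.-F. Aujol and Ch. Dossal. Optimal rate of convergence of an ODE associated to the Fast Gradient Descent schemes for $b>0$. Preprint hal-01547251, 2017.

[5] J.-F. Aujol, Ch. Dossal and A. Rondepierre. Optimal convergence rates for Nesterov acceleration. *SIAM J. Optim.* 29 (2019), 3131–3153.

[6] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009), 183–202.

[7] A. Cabot, H. Engler and S. Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. *Trans. Amer. Math. Soc.* 361 (2009), 5983–6017. arXiv:0710.1107.

[8] P. Morteza. The sharp damping threshold for point convergence of Nesterov flow. arXiv:2612.10225, 2026.

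[9] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27 (1983), 372–376.

[10] W. Su, S. Boyd and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.* 17 (2016), no. 153, 1–43.

[11] M. S. Turner. Coherent scalar-field oscillations in an expanding universe. *Phys. Rev. D* 28 (1983), 1243.
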